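\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand\Hil{\mathcal{H}}
\newcommand\hsphere{\mathcal{S}}
\newcommand\Real{\mathbb{R}}
\newcommand\Cx{\mathbb{C}}
\newcommand\Qu{\mathbb{H}}
\newcommand\Kf{\mathbb{K}}
\newcommand\Z{\mathbb{Z}}
\newcommand\pp{\mathfrak{p}}
\newcommand\Cay{\mathcal{C}}
\newcommand\ud{\mathrm{d}}
\newcommand\norm[1]{\lVert #1 \rVert}
\newcommand\inner[1]{\langle #1 \rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Centres of mass on infinite-dimensional symmetric spaces\\ and spaces of frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
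\maketitle

\begin{abstract}
A distribution on the unit sphere of a Hilbert space can fail to have a Fr\'echet mean. We determine which of the classical Hilbert manifolds share this defect. The classical infinite-dimensional symmetric spaces of compact type are the covers of ten families of operator models. We show that all distributions on such a space have a Fr\'echet mean if and only if the cover is trivial. When it has three or more sheets, even two points can have no mean. Among the quotients of the manifold of orthonormal $k$-frames by closed subgroups of $O(k)$, which include the flag manifolds, means always exist on the Grassmannian and on no other. In all the positive cases the set of means is compact and sample means are strongly consistent, with no restriction on the support. The results hold for $L^p$ centres of mass for every $p>1$.
\end{abstract}

\section{Introduction}

\subsection{Centres of mass}

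Many summaries of functional data are points of a curved space of infinite dimension. A normalised function lies on a sphere, a principal subspace on a Grassmannian, and a list of principal axes on a flag manifold. The standard way to average such objects goes back to \citet{Frechet1948}.

\begin{definition}
Let $(M,d)$ be a complete separable metric space and $1\le p<\infty$. By a distribution we mean a Borel probability measure $\nu$ on $M$ for which
\[
 F_\nu(y)=\int_M d^p(y,x)\,\ud\nu(x),\qquad y\in M,
\]
is finite. The minimisers of $F_\nu$ are the $L^p$ centres of mass of $\nu$, or its Fr\'echet means if $p=2$. They form a possibly empty set $\mu_p(\nu)$.
\end{definition}

On a complete Riemannian manifold of finite dimension, closed balls are compact. Hence $\mu_p(\nu)$ is non-empty and compact, and sample centres approach it almost surely \citep{Ziezold1977,BP2003}. Curvature affects uniqueness \citep{Afsari2011}, but not existence.

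\subsection{Infinite-dimensional manifolds}

In infinite dimensions, Fr\'echet means exist in Hadamard spaces \citep{Sturm2003}. Under a positive upper curvature bound they exist if the support lies in a small enough ball \citep{Yokota2017}, and there is now a detailed statistical theory in that regime \citep{Dai2022,BBS2026,Schotz2026}. Such a restriction cannot simply be dropped. \citet{Tavakoli2026} showed that on the Hilbert sphere $\hsphere$, a symmetric distribution on $\{\pm u_n\}$, where $(u_n)$ is an orthonormal basis, has no $L^p$ centre for $p>1$. He also showed that a centre exists if some direction is orthogonal to the support, and that a sample centre can be found in the span of the data and one further vector.

This raises the question of which Hilbert manifolds admit a theory of centres of mass for arbitrary distributions. The most general positive result is due to \citet{Jaffe2026}. It requires a notion of weak convergence in which bounded sequences have convergent subsequences, and in which weak convergence together with convergence of the distance to one point implies metric convergence. Already real projective space has no such notion: the distances from a sequence of orthogonal lines to any fixed line tend to $\pi/2$, and that line can be chosen orthogonal to a proposed limit. For two points the question is one about minimal geodesics. These exist on Grassmannians and Stiefel manifolds \citep{AL2008,HM2012}, but not on all complete Hilbert manifolds \citep{Grossman1965}.

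\subsection{Symmetric spaces and spaces of frames}

We answer the question for two classes, each of which contains $\hsphere$.

Let $\Hil$ be a separable infinite-dimensional Hilbert space over $\Kf\in\{\Real,\Cx,\Qu\}$. Let $\mathcal G$ be the group of $\Kf$-linear unitary operators $X$ such that $X-I$ is Hilbert--Schmidt, with the Riemannian metric induced by the Hilbert--Schmidt norm. For an isometry $T$ of $\Hil$ as in the table below, the \emph{operator model} $M_0$ is the connected component of $I$ in
\[
 \{X\in\mathcal G: TXT^{-1}=X^{-1}\}.
\]
In the first row there is no $T$ and no constraint. In the second, $\Pi_W$ is the projection onto a closed subspace $W$ of dimension $k\in\{1,2,\ldots,\infty\}$ and infinite codimension, and $X$ represents the $(-1)$-eigenspace of the reflection $XT$.
\begin{center}
\begin{tabular}{llll}
\hline
$T$ & $\Kf$ & $M_0$ & $\pi_1(M_0)$\\
\hline
none & $\Real,\ \Cx,\ \Qu$ & $SO,\ U,\ Sp$ & $\Z/2,\ \Z,\ 0$\\
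$I-2\Pi_W$ & $\Real,\ \Cx,\ \Qu$ & Grassmannians $\mathrm{Gr}_k(\Kf)$ & $\Z/2,\ 0,\ 0$\\
antilinear, $T^2=I$ or $-I$ & $\Cx$ & $U/O,\ U/Sp$ & $\Z,\ \Z$\\
linear, $T^2=-I$ & $\Real,\ \Qu$ & $SO/U,\ Sp/U$ & $0,\ 0$\\
\hline
\end{tabular}
\end{center}

\begin{definition}
A classical symmetric space of compact type is a connected Riemannian cover $M\to M_0$ of an operator model. Its degree $m\in\{1,2,\ldots,\infty\}$ is the number of sheets.
\end{definition}

These are the ten infinite families of Cartan's list \citep{Harpe1972}. Their universal covers are the non-flat, infinite-dimensional irreducible factors in the classification by \citet{Duchesne2015} of separable, simply connected symmetric spaces with non-negative curvature operator. Our proofs do not use that classification. Up to scale, $\hsphere$ is the double cover of $\mathrm{Gr}_1(\Real)$.

For the second class, let $\Hil$ be real and $k$ finite. The Stiefel manifold $V_k$ consists of the linear maps $Y:\Real^k\to\Hil$ with $Y^*Y=I$. Fix $\beta>0$, and give a tangent vector $\Delta$ at $Y$ the squared length
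\[
 \norm{(I-YY^*)\Delta}_{\rm HS}^2+\beta\norm{Y^*\Delta}_{\rm HS}^2 .
\]
The values $\beta=1$ and $\beta=1/2$ give the Euclidean and canonical metrics \citep{EAS1998}. A \emph{space of frames} is a quotient $V_k/K$ by a closed subgroup $K\subseteq O(k)$, with distance $\min_{g\in K}d(Yg,X)$. Examples are $V_k$ itself, the oriented and unoriented Grassmannians, and the flag manifolds.

Proofs are collected in the appendix.

\section{Main results}

The first theorem shows that on a classical symmetric space, existence is decided by the degree alone.

\begin{theorem}\label{thm:main}
Let $M$ be a classical symmetric space of compact type and degree $m$, and let $p>1$. Every distribution on $M$ has an $L^p$ centre of mass if and only if $m=1$. More precisely:
\begin{enumerate}
\item[(i)] If $m=1$, then for every distribution $\nu$, every minimising sequence of $F_\nu$ has a convergent subsequence. In particular $\mu_p(\nu)$ is non-empty and compact. This also holds for $p=1$.
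\item[(ii)] If $m=2$, some discrete distribution with bounded support has no centre.
\item[(iii)] If $3\le m\le\infty$, the uniform distribution on some pair of points has no centre.
\end{enumerate}
\end{theorem}

A space and its covers are locally isometric, so no curvature condition separates these cases. Nor does simple connectivity: complex projective space and the sphere are both simply connected. Among the simply connected spaces, existence fails exactly on the oriented real Grassmannians, the spin group, and the universal covers of $U$, $U/O$ and $U/Sp$.

The idea behind (i) is visible in projective space. For unit vectors $e,x$ and $v\perp e$, the angle between the lines through $e+v$ and $x$ has cosine
\[
 |\inner{e+v,x}|\,/\,(1+|v|^2)^{1/2}.
\]
Passing to a weak limit in $v$ preserves the numerator and can only reduce the denominator, so no distance increases. On the sphere the absolute value is missing, and the distance to points in the opposite hemisphere can grow. We show that the Cayley transform gives every operator model a chart of this kind, and that a minimising sequence cannot leave all the charts centred at points of the support.

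The second theorem shows that a subspace cannot carry any additional frame information without losing the existence of centres.

\begin{theorem}\label{thm:frames}
Let $k\ge1$, $\beta>0$ and $p>1$, and let $K$ be a closed subgroup of $O(k)$. Every distribution on $V_k/K$ has an $L^p$ centre of mass if and only if $K=O(k)$. For any other $K$, some compactly supported distribution has none.
\end{theorem}

The case $k=1$, $K=\{1\}$ recovers the non-existence result of \citet{Tavakoli2026}. In general, $V_k/K$ contains a Hilbert sphere whose antipodal points may be joined by shortcuts. We spread the distribution over so many directions that any given point can use a shortcut only with very small probability.

We now turn to samples.

\begin{theorem}\label{thm:sample}
Let $M_0$ be an operator model, $p\ge1$, and $\nu$ a distribution on $M_0$.
\begin{enumerate}
\item[(i)] If $\nu_n$ is the empirical measure of $n$ independent draws from $\nu$, then almost surely
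\[
 \sup_{Y\in\mu_p(\nu_n)}d\{Y,\mu_p(\nu)\}\longrightarrow0 .
\]
\item[(ii)] A vector of $\Hil$ fixed by every $X\in\supp(\nu)$ is fixed by every $Y\in\mu_p(\nu)$.
\end{enumerate}
\end{theorem}

The proof of (ii) also applies when $\Hil$ has finite dimension.

\section{Statistical implications}

Suppose that a functional principal component analysis with $k$ components is carried out for each of $n$ subjects, and that the results are to be averaged. If each result is recorded as a subspace $W_i$, the population centre exists and is consistently estimated, whatever the distribution. Taking $W=W_1$ as base point in Theorem~\ref{thm:sample}(ii) shows that every sample centre $\hat W$ satisfies
\[
 W_1\cap\cdots\cap W_n\subseteq\hat W\subseteq W_1+\cdots+W_n .
\]
The search is therefore over a Grassmannian of dimension at most $k^2(n-1)$. Unlike on the sphere, no direction outside the data is needed.

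If each result is instead recorded as $k\ge2$ eigenfunctions, each up to sign, then $K=\{\pm1\}^k$ and the population centre may not exist. Sample centres still exist, because any frame can be rotated into a fixed subspace of dimension $nk+k$ without moving the data. When the population has no centre, they almost surely have no convergent subsequence, since they form a minimising sequence by \eqref{eq:wasserstein} below.

\citet{YMSM2008} represent closed parametrised plane curves, modulo translation and scale, by orthonormal $2$-frames. Rotations of the curve act through $SO(2)$, and reflections through the rest of $O(2)$. In the $L^2$ completion of the resulting shape space, mean shapes thus always exist if mirror images are identified, and can fail to exist if they are not.

The shape spaces of \citet{Kendall1984} are quotients of a sphere by $SO(q)$, $q\ge2$. Their infinite-dimensional versions are covered by a simpler argument.

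\begin{proposition}\label{prop:quotient}
Let a compact group $G$ act continuously on a real $\Hil$ by orthogonal maps, and let $p\ge1$. If the action is non-trivial, every distribution on $\hsphere/G$ has an $L^p$ centre. If $G$ fixes no non-zero vector, the conclusions of Theorems~\ref{thm:main}(i) and~\ref{thm:sample}(i) hold on $\hsphere/G$.
\end{proposition}

\section{Discussion}

Several ingredients have precedents. Lemma~\ref{lem:cut} adapts to minimising sequences the principle that the cut locus of a Fr\'echet mean carries no mass \citep{LB2014}. Compressions of the Cayley transform appear in \citet{Neretin2002}, for a different purpose. The example in Theorem~\ref{thm:main}(iii) works like the ellipsoid of \citet{Grossman1965}; see \citet{Atkin1989} for the Finsler geometry of covers of operator groups. The real case of Theorem~\ref{thm:main}(ii) transplants the distribution of \citet{Tavakoli2026}, and Proposition~\ref{prop:quotient} uses his extension of $F_\nu$ to the unit ball.

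We have not treated limit distributions, non-existence for $p=1$, or reducible symmetric spaces. Complex spaces of frames behave differently from real ones: by Proposition~\ref{prop:quotient}, centres always exist on the quotient of the complex unit sphere by any non-trivial closed subgroup of $U(1)$.

\appendix

\section*{Appendix: Proofs of the main results}

\subsection*{Geodesics}

Ranks, traces and singular values refer to the real Hilbert space underlying $\Hil$, whose norm is $|\cdot|$. The tangent space $\pp$ of $M_0$ at $I$ consists of the $\Kf$-linear skew-adjoint Hilbert--Schmidt operators that anticommute with $T$. Let $r$ be the least rank of a non-zero element of $\pp$. We put $\Tr=r^{-1}\tr$ and rescale the metric so that $\norm A^2=\Tr(A^*A)$. The operator and trace norms are $\norm\cdot_\infty$ and $\norm\cdot_1$.

As a component of the fixed set of an isometry, $M_0$ is complete and totally geodesic in $\mathcal G$. Its geodesics thus have the form $t\mapsto Xe^{tA}$. Fix $o\in M$ above $I$. For $A\in\pp$, let $\Exp A$ be the endpoint of the lift from $o$ of $e^{tA}$, $0\le t\le1$.

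The one-parameter groups $X\mapsto e^{tA}Xe^{tA}$, $A\in\pp$, lift to isometries of $M$ that commute with deck transformations. We call their compositions \emph{translations}. They act transitively, because the orbit of $o$ contains a ball of fixed radius around each of its points. They preserve the \emph{angles}
\[
 \pi\ge\theta_1(X,Y)\ge\theta_2(X,Y)\ge\cdots\ge0,
\]
defined by letting $2\sin(\theta_j/2)$ be the singular values of $X-Y$.

We use two known results.
\begin{enumerate}
\item[(E)] In a complete connected Riemannian Hilbert manifold, the points joined to a given point by a minimal geodesic are dense \citep{Ekeland1978}.
\item[(T)] The fundamental groups are those in the table, as for the stable classical spaces \citep{Bott1959,Palais1965,Harpe1972}. When $\pi_1(M_0)$ is non-trivial, it is generated by the loop $e^{2\pi tJ}$, $0\le t\le1$, for any $J\in\pp$ of rank $r$ with $J^3=-J$.
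\end{enumerate}

For $0\ne A\in\pp$, let $J_A$ be the restriction of $A/\norm A_\infty$ to its top singular subspace, extended by zero. It is the limit of $(-1)^j(A/\norm A_\infty)^{2j+1}$, so it lies in $\pp$. Hence $1\le\norm{J_A}\le\norm A/\norm A_\infty$. The operator $A^\sharp=A-2\pi J_A\in\pp$ satisfies
\begin{equation}\label{eq:sharp}
 e^{A^\sharp}=e^A,\qquad \norm{A^\sharp}^2=\norm A^2+4\pi(\pi-\norm A_\infty)\norm{J_A}^2 .
\end{equation}

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(a)] The map $\Exp:\pp\to M$ is $1$-Lipschitz.
\item[(b)] Two points are joined by a minimal geodesic if $m=1$, or if their distance is less than $2\pi$.
\item[(c)] On $M_0$, the initial velocity $A$ of a minimal geodesic $e^{tA}$, $0\le t\le1$, has $\norm A_\infty\le\pi$. Moreover $d^2(X,Y)=r^{-1}\sum_j\theta_j(X,Y)^2$.
\item[(d)] Distinct points of $M$ above the same point of $M_0$ are at distance at least $2\pi$.
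\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $e^A$ in the direction $B$ is $\int_0^1e^{tA}Be^{(1-t)A}\ud t$, which gives (a). The bound in (c) follows from \eqref{eq:sharp}. The singular values of $A$ are then the angles $\theta_j(I,e^A)$, so the distance formula follows from (b).

For (b), take $x\in M$. By (E) there are minimal geodesics from $o$, with velocities $A_n$, such that $\Exp A_n\to x$. In both cases, eventually $\norm{A_n}_\infty\le2\pi-\delta$ for some $\delta>0$. The spectral theorem gives $|A_n\xi|\le C|(e^{A_n}-I)\xi|$ for all $\xi$. Let $E_N\uparrow I$ be finite-rank projections. Since $e^{A_n}-I$ converges in Hilbert--Schmidt norm, $\sup_n\norm{A_n(I-E_N)}\to0$. By skew-adjointness, $\sup_n\norm{A_n-E_NA_nE_N}\to0$. So $(A_n)$ has a limit point $A$, with $\Exp A=x$ and $\norm A=d(o,x)$.

If (d) failed, (b) would give $A$ with $e^A=I$ and $0<\norm A_\infty<2\pi$, which is impossible.
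\end{proof}

\subsection*{Existence}

The Cayley transform $\Cay(A)=(I+A)(I-A)^{-1}$ maps $\pp$ continuously onto $\{Y\in M_0:\theta_1(I,Y)<\pi\}$, with inverse $Y\mapsto(Y-I)(Y+I)^{-1}$. The singular values of $A$ are $\tan[\theta_j\{I,\Cay(A)\}/2]$.

\begin{lemma}\label{lem:lsc}
Let $A_n\to A$ weakly in $\pp$, and put $Y_n=\Cay(A_n)$ and $Y=\Cay(A)$. Then $d(X,Y)\le\liminf d(X,Y_n)$ for every $X\in M_0$. If $d(I,Y_n)\to d(I,Y)$, then $Y_n\to Y$.
\end{lemma}

\begin{proof}
We have $|(Y+X)\eta|^2+|(Y-X)\eta|^2=4|\eta|^2$. Apply the max--min principle to the compact operator $Y-X$, and substitute $\eta=(I-A)\xi$. This gives
\begin{equation}\label{eq:minmax}
 2\cos\frac{\theta_j(X,Y)}2=\min_{\dim L=j}\ \max_{\xi\in L,\,|\xi|=1}\frac{|(I+X)\xi+(I-X)A\xi|}{(1+|A\xi|^2)^{1/2}} .
\end{equation}
Fix an optimal $L$ for $A$. If $\xi_n\to\xi$ in its unit sphere, then $A_n\xi_n\to A\xi$ weakly. The numerators converge because $I-X$ is compact, and $\liminf|A_n\xi_n|\ge|A\xi|$. As the unit sphere of $L$ is compact, it follows that
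\[
 \theta_j(X,Y)\le\liminf_n\theta_j(X,Y_n)\qquad\text{for every }j.
\]
Fatou's lemma gives the first claim.

Take $X=I$. If the distances converge, these inequalities force the sequences of angles to converge in $\ell^2$. The angles stay away from $\pi$ because $(A_n)$ is bounded. Hence $\norm{A_n}\to\norm A$, and $A_n\to A$ in norm.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $p\ge1$ and let $(Y_n)$ be a minimising sequence of $F_\nu$ on $M_0$. Then $\liminf\theta_1(X,Y_n)<\pi$ for some $X\in\supp(\nu)$.
\end{lemma}

\begin{proof}
Suppose that $\theta_1(X,Y_n)\to\pi$ for all $X\in\supp(\nu)$, and fix $X_0\in\supp(\nu)$. The sequence $(Y_n)$ is bounded. Choose translations $\psi_n$ with $\psi_nY_n=I$, and write $\psi_nX=e^{A_n(X)}$ with $\norm{A_n(X)}=d(X,Y_n)$.

Let $E_n$ project onto the singular subspaces of $A_n(X_0)$ with singular values above $\pi/2$. It is $\Kf$-linear, commutes with $T$, and has bounded rank. So $B\mapsto E_nBE_n$ is an orthogonal projection of $\pp$ onto a subspace of dimension at most $N$, where $N$ does not depend on $n$. Let $(Z_{nl})_l$ be an orthonormal basis of this subspace. For $0<t\le1$ put
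\[
 S_n(t,X)=t^{-1}\sum_l\bigl\{d^p(e^{tZ_{nl}},\psi_nX)+d^p(e^{-tZ_{nl}},\psi_nX)-2d^p(I,\psi_nX)\bigr\}.
\]
Since $(Y_n)$ is minimising, $\liminf_n\int S_n(t,X)\,\ud\nu(X)\ge0$. Also $|S_n(t,X)|\le C\{1+d(X_0,X)\}^{p-1}$. Two applications of Fatou's lemma give
\begin{equation}\label{eq:fatou}
 \int s\,\ud\nu\ge0,\qquad s(X)=\limsup_{j\to\infty}\limsup_{n\to\infty}S_n(1/j,X).
\end{equation}

Fix $X\in\supp(\nu)$ and write $A=A_n(X)$. For large $n$, $\norm A$ is bounded and at least $3$, and $\norm{A^\sharp}-\norm A\to0$ by \eqref{eq:sharp}. For $B\in\{A,A^\sharp\}$ and a unit vector $Z\in\pp$, Lemma~\ref{lem:geo}(a) and Taylor's formula give
\begin{equation}\label{eq:taylor}
 d^p(e^{tZ},\psi_nX)\le\norm{B-tZ}^p\le\norm B^p-pt\norm B^{p-2}\inner{B,Z}+C_Xt^2 .
\end{equation}
Taking $B=A$ throughout shows that $s(X)\le0$.

Now suppose also that $d(X,X_0)<1/4$, so that $\norm{\psi_nX-\psi_nX_0}_\infty<1/4$. For a unit vector $\xi$ in the range of $J_A$,
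\[
 \sqrt2\,|(I-E_n)\xi|\le|(I+\psi_nX_0)\xi|\le2\cos\{\theta_1(X,Y_n)/2\}+1/4 .
\]
Hence $|(I-E_n)\xi|\le1/4$ for large $n$, and $\norm{J_A-E_nJ_AE_n}\le\norm{J_A}/2$. Therefore $\norm{E_nJ_AE_n}\ge1/2$, and $\inner{J_A,Z}\ge1/(2\sqrt N)$ for some $Z=\pm Z_{nl}$.

For this $l$, use \eqref{eq:taylor} with $(A,Z)$ and with $(A^\sharp,-Z)$. For the other $l$, use $B=A$. We obtain
\[
 S_n(t,X)\le-\pi p\norm A^{p-2}N^{-1/2}+2NC_Xt+o(1)\qquad(n\to\infty).
\]
So $s<0$ on a set of positive measure, contradicting \eqref{eq:fatou}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $(Y_n)$ be minimising. By Lemma~\ref{lem:cut}, after translating and passing to a subsequence, we have $I\in\supp(\nu)$ and $\theta_1(I,Y_n)\le\pi-\delta$ for some $\delta>0$. Then $A_n=\Cay^{-1}(Y_n)$ is bounded. Along a further subsequence, $A_n\to A$ weakly, and the $1$-Lipschitz functions $d(\cdot,Y_n)$ converge pointwise to a continuous function $h$.

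Put $Y=\Cay(A)$. Lemma~\ref{lem:lsc} gives $d(\cdot,Y)\le h$, while dominated convergence gives $\int h^p\ud\nu=\inf F_\nu\le F_\nu(Y)$. So $d(\cdot,Y)=h$ on $\supp(\nu)$, and in particular at $I$. By Lemma~\ref{lem:lsc}, $Y_n\to Y$.
\end{proof}

\subsection*{Non-existence on covers}

Let $z$ denote the deck transformation given by the generator in (T).

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $SO$ and $\mathrm{Gr}_k(\Real)$]
Here $r=2$. For $SO$, take any unit vector $u_1$ and put $L=u_1^\perp$. For the Grassmannian, take a unit vector $u_1\in W$ and put $L=W^\perp$. In both cases, only the zero element of $\pp$ vanishes on $L$. Let $u_2,u_3,\ldots$ be an orthonormal basis of $L$, and write $R_w=I-2ww^*$.

The map $w\mapsto R_wR_{u_1}$ sends the unit sphere of $\Real u_1\oplus L$ into $M_0$ and doubles lengths. It sends a half great circle from $u_1$ to $-u_1$ to a loop as in (T). The sphere is simply connected, so the map has a $2$-Lipschitz lift $\iota$ to $M$, and $\iota(-w)=z\iota(w)$. Put
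\[
 \nu=\sum_{n\ge1}2^{-n-1}\bigl(\delta_{\iota(u_n)}+\delta_{\iota(-u_n)}\bigr).
\]
By Lemma~\ref{lem:geo}(d) and strict convexity, $F_\nu(y)\ge\pi^p$, with equality only if $d\{y,\iota(\pm u_n)\}=\pi$ for all $n$. Also $F_\nu\{\iota(u_n)\}\to\pi^p$. By Lemma~\ref{lem:geo}(b), a centre $y$ would thus be the midpoint of a geodesic of length $2\pi$ from $\iota(u_n)$ to $\iota(-u_n)$, for every $n$.

This geodesic projects to $t\mapsto e^{tB}R_{u_n}R_{u_1}$, with $B$ skew-adjoint, $e^B=I$ and $\norm B=2\pi$. So $e^{B/2}$ is a half-turn in one plane. Let $Y$ be the projection of $y$ and $V=YR_{u_1}$. Then $VR_{u_n}=e^{B/2}$, so $V-I$ has finite rank and
\[
 -4=\tr(VR_{u_n}-I)=\tr(V-I)-2\inner{u_n,Vu_n}.
\]
Thus $\inner{u_n,Vu_n}$ does not depend on $n$. It tends to $1$, so $Vu_n=u_n$ for all $n$. Hence $Y$ fixes $L$ and $Yu_1=-u_1$. But $Y=e^A$ for some $A\in\pp$ with $\norm A_\infty\le\pi$, and this $A$ vanishes on $L$. So $Y=I$, a contradiction.
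\end{proof}

It remains to treat the covers of $U$, $U/O$ and $U/Sp$. Here $\pp=i\mathfrak h$, where $\mathfrak h$ consists of the complex-linear self-adjoint Hilbert--Schmidt operators that commute with $T$. Write $[\Theta]=\Exp(i\Theta)$.

Call a projection in $\mathfrak h$ \emph{primitive} if it has rank $r$. The primitive projections form a complex, real or quaternionic projective space. This is connected, so $[2\pi Q]=zo$ for all of them. Fix mutually orthogonal primitive projections $P_0,P_1,\ldots$ with sum $I$.

Each $\Theta\in\mathfrak h$ can be written as $\sum_j\lambda_jQ_j$, with $\lambda\in\ell^2$ and primitive $Q_j$ summing to $I$. Then $\norm\Theta=\norm\lambda_{\ell^2}$. If $e^{i\Theta}=e^{i\Theta'}$, the two lists of eigenvalues can be indexed so that
\begin{equation}\label{eq:wind}
 \lambda_j'=\lambda_j+2\pi k_j,\qquad [\Theta']=z^{\sum_jk_j}[\Theta],
\end{equation}
where the $k_j$ are integers, all but finitely many zero. Indeed, the two decompositions split each eigenspace of $e^{i\Theta}$ into the same number of pieces. Each operator is obtained from the logarithm with spectrum in $(-\pi,\pi]$ by adding commuting terms $\pm2\pi Q$, and each such term acts by $z^{\pm1}$.

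\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $B=\sum_{n\ge0}2^{-n}P_n$ and $x=z[B]$. Since $x=[B+2\pi P_n]$ for all $n$, we have $d^2(o,x)\le\norm B^2+4\pi^2<16\pi^2$. If $[\Theta]=x$, then by \eqref{eq:wind},
\[
 \norm\Theta^2-\norm B^2=\sum_n4\pi k_n(\pi k_n+2^{-n}),\qquad \sum_nk_n\equiv1\pmod m,
\]
where the congruence is an equality if $m=\infty$. All terms are non-negative, and a term with $k_n>0$ exceeds $4\pi^2$. If no $k_n$ is positive, then $\sum|k_n|\ge2$, and the sum is at least $8\pi(\pi-1)>4\pi^2$. So no minimal geodesic joins $o$ to $x$.

For $\nu=(\delta_o+\delta_x)/2$ we have $\inf F_\nu=\{d(o,x)/2\}^p$. A centre would be at distance $d(o,x)/2<2\pi$ from both points. Lemma~\ref{lem:geo}(b) would then produce a minimal geodesic from $o$ to $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $U$, $U/O$ and $U/Sp$]
\emph{Step 1: distances.} A non-zero integer sequence with even sum has $\ell^2$ norm at least $\sqrt2$. By \eqref{eq:wind} and Lemma~\ref{lem:geo}(b),
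\begin{equation}\label{eq:inj}
 d(o,[\Theta])=\norm\Theta\qquad\text{if }\norm\Theta\le\sqrt2\pi .
\end{equation}

Let $\norm\Theta\le7/2$, $Y=e^{i\Theta}$ and $|b|\le1/2$, and let $P$ be primitive. We claim that
\begin{equation}\label{eq:expand}
 q(b):=d^2([\Theta],[bP])=\norm\Theta^2-2b\Tr(\Theta P)+b^2+O(b^2\norm{PY-YP}^2),
\end{equation}
with an absolute implied constant. Translating $[bP]$ to $o$ gives $q(b)=\norm{\Theta_b}^2\le16$, where $e^{i\Theta_b}=e^{-ibP/2}Ye^{-ibP/2}$ and $\Theta_0=\Theta$. The differences $\Delta_{jl}$ of the eigenvalues of $\Theta_b$ have modulus at most $4\sqrt2<2\pi$. So $\Exp$ is a local diffeomorphism at $i\Theta_b$, and by \eqref{eq:inj} we can choose $\Theta_b$ locally smooth in $b$. Differentiating in a complex eigenbasis of $\Theta_b$ gives
\[
 (\dot\Theta_b)_{jl}=-P_{jl}\,\frac{\Delta_{jl}}2\cot\frac{\Delta_{jl}}2,\qquad q'=-2\Tr(\Theta_bP),\qquad q''=-2\Tr(\dot\Theta_bP).
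\]
For $|\Delta|\le4\sqrt2$ we have $|1-(\Delta/2)\cot(\Delta/2)|\le C|e^{i\Delta}-1|^2$. Hence
\[
 |q''-2|\le2C\norm{Pe^{i\Theta_b}-e^{i\Theta_b}P}^2=2C\norm{PY-YP}^2,
\]
which proves \eqref{eq:expand}.

Next let $Q$ be primitive, with $\Tr(QP_0)=\cos^2\alpha$ and $0\le\alpha\le\pi/2$. Then
\begin{equation}\label{eq:reflections}
 d^2([\pi Q],[\pi P_0])=8\alpha^2,\qquad d^2([\pi Q],[-\pi P_0])=8\alpha^2+4\pi(\pi-2\alpha).
\end{equation}
Indeed, $2r$ of the angles between $I-2Q$ and $I-2P_0$ equal $2\alpha$, and the rest vanish. Rotating $Q$ to $P_0$ gives a path of length $\sqrt8\alpha$, so the first formula follows from Lemma~\ref{lem:geo}(c). For the second, translate $[\pi Q]$ to $o$ and use $[-\pi P_0]=z[\pi P_0]$. In \eqref{eq:wind}, the least increase in squared norm with $\sum k_j$ odd is $4\pi(\pi-2\alpha)$. The resulting length is at most $2\pi$, so it equals the distance by Lemma~\ref{lem:geo}(b).

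\emph{Step 2: the distribution.} Let $f(\alpha)$ and $g(\alpha)$ be the $p$th powers of the two distances in \eqref{eq:reflections}. For $\rho=2\delta_{[\pi P_0]}+\delta_{[-\pi P_0]}$ we have
\[
 F_\rho([\pi Q])=2f+g,\qquad F_\rho([-\pi Q])=f+2g .
\]
As $p>1$, the derivative of $2f+g$ is negative at $0$ and positive at $\pi/2$. Its minimum $\kappa$ is therefore attained only in $(0,\pi/2)$. Since $g\ge f$, with equality only at $\pi/2$, we have $f+2g>\kappa$ on $[0,\pi/2]$.

Consider the finite measure
\[
 \nu_\epsilon=\delta_o+\delta_{zo}+\epsilon\rho+\epsilon^2\sum_{n\ge1}2^{-n}\bigl(\delta_{[-\epsilon P_n]}+\delta_{z[\epsilon P_n]}\bigr).
\]
We show that its normalisation has no centre when $\epsilon$ is small. Suppose that it has a centre $y=y_\epsilon$ along a sequence $\epsilon\to0$.

Comparison with the points $[\pi Q]$ gives $F_{\nu_\epsilon}(y)\le2\pi^p+\epsilon\kappa+O(\epsilon^2)$. Since $d(o,y)+d(zo,y)\ge2\pi$, both distances tend to $\pi$, and $F_\rho(y)\le\kappa+O(\epsilon)$. Write $y=[\Theta]=z[\Theta']$ with $\norm\Theta,\norm{\Theta'}\to\pi$. In \eqref{eq:wind}, the sequence $(k_j)$ must have a single non-zero entry, equal to $\pm1$. The parallelogram law gives $\norm{\lambda+\lambda'}_{\ell^2}\to0$. So $\Theta=\pm\pi Q+o(1)$, where $Q$ is a primitive spectral projection of $\Theta$. For small $\epsilon$, the bound on $F_\rho(y)$ forces the plus sign and
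\begin{equation}\label{eq:alpha}
 \sum_{n\ge1}\Tr(QP_n)=\sin^2\alpha\ge c>0 .
\end{equation}

\emph{Step 3: $\norm\Theta_1$ is bounded.} By \eqref{eq:reflections} and \eqref{eq:alpha}, every atom $x$ has $0<d(x,y)<2\pi$. Put $Y=e^{i\Theta}$, and let $t\mapsto Ye^{tA_x}$ be the projection of a minimal geodesic from $y$ to $x$. By Lemma~\ref{lem:geo}(a) and the minimality of $y$, zero minimises $Z\mapsto\sum_x\nu_\epsilon(\{x\})\norm{A_x-Z}^p$ over the directions $Z$ tangent at $y$. Hence
\begin{equation}\label{eq:EL}
 \sum_x\nu_\epsilon(\{x\})\norm{A_x}^{p-2}A_x=0 .
\end{equation}
Let $\chi$ be a smooth function on the unit circle with $\chi(e^{it})=it$ for $|t|\le1$. If $A$ is skew-adjoint and $\norm A\le2\pi$, then $A-\chi(e^A)$ has bounded rank and bounded norm. The Fourier series of $\chi$ gives $\norm{\chi(V)-\chi(V')}_1\le C\norm{V-V'}_1$ for unitary $V,V'$. Now $e^{A_x}=e^{-i\Theta}X$, where $X$ is the projection of $x$ and $X-I$ has rank at most $r$. So $\norm{A_x+i\Theta}_1\le C'$ for all $x$. Averaging with the weights in \eqref{eq:EL} gives $\norm\Theta_1\le C'$.

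\emph{Step 4: a better point.} Take $\Theta'=\Theta-2\pi Q$, so that $y=z[\Theta']$, and put
\[
 G_n=d^p(y,[-\epsilon P_n])+d^p(y,z[\epsilon P_n])-(\norm\Theta^2+\epsilon^2)^{p/2}-(\norm{\Theta'}^2+\epsilon^2)^{p/2}.
\]
Apply \eqref{eq:expand} to $(\Theta,-\epsilon)$ and to $(\Theta',\epsilon)$, and then apply the mean value theorem to $t\mapsto t^{p/2}$ near $\pi^2$. Uniformly in $n$,
\[
 G_n=\tfrac12p\pi^{p-2}\epsilon\,\{4\pi\Tr(QP_n)+o(1)\,c_n\},
\]
where $c_n=|\Tr(\Theta P_n)|+\Tr(QP_n)+\norm{P_nY-YP_n}^2$. By Step 3,
\[
 \sum_nc_n\le\norm\Theta_1+1+4\norm{Y-I}^2
\]
is bounded. For small $\epsilon$, the series $\sum_{n\ge1}G_n$ thus converges, and its sum is positive by \eqref{eq:alpha}. So $G_n>G_N$ for some $1\le n<N$.

Choose a unitary operator that commutes with $T$, exchanges the ranges of $P_n$ and $P_N$, and fixes their orthogonal complement. Conjugation by it lifts to an isometry of $M$ that exchanges the $n$th and $N$th pairs of atoms and fixes all other atoms. Applied to $y$, it lowers $F_{\nu_\epsilon}$ by $\epsilon^2(2^{-n}-2^{-N})(G_n-G_N)>0$, a contradiction.
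\end{proof}

\subsection*{Spaces of frames}

\begin{proof}[Proof of Theorem~\ref{thm:frames}]
If $K=O(k)$, the space is $\mathrm{Gr}_k(\Real)$ up to scale, and Theorem~\ref{thm:main}(i) applies. Otherwise $K$ omits a reflection, since reflections generate $O(k)$. Conjugating $K$ gives an isometric space, so we may assume that $R=\diag(1,\ldots,1,-1)\notin K$.

Let $y_1,\ldots,y_k$ be the columns of $Y$. Along a path with velocity $\Delta$, the unit vector $y_1\wedge\cdots\wedge y_k$ has speed $\norm{(I-YY^*)\Delta}_{\rm HS}$, and the squared speeds of the columns sum to $\norm\Delta^2_{\rm HS}$. Comparing energies of paths gives, for $N=Y^*X$ and $b=\min(\beta,1)$,
\begin{align}
 d(Y,X)&\ge\arccos\det N,\label{eq:plucker}\\
 d^2(Y,X)&\ge(1-b)\arccos^2\det N+b\sum_{j=1}^k\arccos^2N_{jj}.\label{eq:columns}
\end{align}

Fix orthonormal vectors $e_1,\ldots,e_{k-1}$, with orthogonal complement $L$. For a unit vector $\xi\in L$, let $X_\xi=(e_1,\ldots,e_{k-1},\xi)$ and let $x_\xi$ be its class. We claim that for some $\gamma>0$, every class $y=YK$ has one of the following properties.
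\begin{enumerate}
\item[(a)] $d(y,x_\xi)\ge\pi/2+\gamma$ whenever $|Y^*\xi|\le\gamma$.
\item[(b)] For some $w\in L$ with $0<|w|\le1$, we have $d(y,x_\xi)\ge\arccos\inner{w,\xi}$ whenever $|\inner{w,\xi}|\le\gamma$.
\end{enumerate}
Suppose that, along a sequence $\gamma\to0$, some $y=y_\gamma$ has neither. The failure of (a) gives a representative $Y$ and a vector $\xi$ with $Y^*\xi\to0$ and $d(Y,X_\xi)\le\pi/2+o(1)$. By \eqref{eq:columns}, $y_j\to e_j$ for $j<k$. Hence, uniformly over unit vectors $\xi\in L$,
\[
 Y^*X_\xi=\diag(1,\ldots,1,\inner{y_k,\xi})+o(1).
\]
Define $w\in L$ by $\inner{w,\xi}=\det(Y^*X_\xi)$. Then $|w|\le1$ and $|w-y_k|\to0$, so eventually $w\ne0$.

The failure of (b) gives $\xi$ and $g\in K$ with $\inner{w,\xi}\to0$ and $d(Yg,X_\xi)<\arccos\inner{w,\xi}$. By \eqref{eq:plucker}, $\det g=-1$. Since $Y^*X_\xi\to\diag(1,\ldots,1,0)$, inequality \eqref{eq:columns} gives $g_{jj}\to1$ for $j<k$. So $g\to R$. As $K$ is closed, this is a contradiction, and the claim follows.

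Let $(u_n)$ be an orthonormal basis of $L$. For a small $\sigma>0$, choose $0<a_n\le\sigma$ with $\sum a_n^2=1$. Put $\xi=\sum_n\varepsilon_na_nu_n$, where the $\varepsilon_n$ are independent uniform signs. The law $\nu$ of $x_\xi$ has compact support. Since $d(x_u,x_\xi)\le\arccos\inner{u,\xi}$, taking $u=u_n$ with $n\to\infty$ gives $\inf F_\nu\le(\pi/2)^p$.

If $y$ satisfies (a), then $E|Y^*\xi|^2\le k\sigma^2$ gives
\[
 F_\nu(y)\ge(\pi/2+\gamma)^p(1-k\sigma^2/\gamma^2).
\]
If $y$ satisfies (b), then $t=\inner{w,\xi}$ is symmetric, with $s^2=E(t^2)\in(0,\sigma^2]$ and $E(t^4)\le3s^4$. As $p>1$, there is $c_p>0$ such that $\{\arccos^p(t)+\arccos^p(-t)\}/2\ge(\pi/2)^p+c_pt^2$ on $[-1,1]$. Thus
\[
 F_\nu(y)\ge E(\arccos^pt)-\pi^p\,\mathrm{pr}(|t|>\gamma)\ge(\pi/2)^p+c_ps^2-3\pi^ps^4/\gamma^4 .
\]
For $\sigma$ small enough, independently of $y$, both lower bounds exceed $(\pi/2)^p$. The infimum is therefore not attained.
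\end{proof}

\subsection*{Samples and quotients}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
(i) Almost surely, $\nu_n\to\nu$ weakly and the $p$th moments converge. So the Wasserstein distance $\mathcal W_p(\nu_n,\nu)$ tends to zero \citep[Theorem~6.9]{Villani2009}. By Minkowski's inequality,
\begin{equation}\label{eq:wasserstein}
 \sup_y|F_{\nu_n}(y)^{1/p}-F_\nu(y)^{1/p}|\le\mathcal W_p(\nu_n,\nu).
\end{equation}
Every sequence $Y_n\in\mu_p(\nu_n)$ is thus minimising for $F_\nu$. By Theorem~\ref{thm:main}(i), each of its subsequences has a limit point in $\mu_p(\nu)$, which proves the claim.

(ii) The common fixed space $L$ of $\supp(\nu)$ is a closed $\Kf$-subspace invariant under $T$. Let $E$ project onto $L^\perp$, and let $Y\in\mu_p(\nu)$. Lemma~\ref{lem:cut}, applied to a constant sequence, gives $X_0\in\supp(\nu)$ with $\theta_1(X_0,Y)<\pi$. Write $X_0=e^B$ with $B\in\pp$ and $\norm B_\infty\le\pi$, so that $B$ vanishes on $L$. The translation $X\mapsto e^{-B/2}Xe^{-B/2}$ and its inverse preserve the property of fixing $L$. We may therefore assume that $X_0=I$ and $Y=\Cay(A)$.

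Put $A'=EAE\in\pp$ and $Y'=\Cay(A')$, and take $X\in\supp(\nu)$. If $\theta_j(X,Y')>0$, the minimum in \eqref{eq:minmax} for $A'$ is attained on a subspace of $L^\perp$. On that subspace, replacing $A'$ by $A$ preserves the numerator and does not decrease the denominator. So $\theta_j(X,Y')\le\theta_j(X,Y)$ for all $j$. Since $Y$ is a centre, equality holds throughout $\supp(\nu)$. At $X=I$ this gives $\norm{A'}=\norm A$. Hence $A=A'$, and $Y$ fixes $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quotient}]
Write $v=v_0+v_1$, where $v_0$ is the projection of $v$ onto the vectors fixed by $G$. The distance on $\hsphere/G$ is $\arccos c(v,x)$, where
\[
 c(v,x)=\inner{v_0,x_0}+\max_{g\in G}\inner{v_1,gx_1}.
\]
The maximum is non-negative, because the Haar average of $gx_1$ is zero. Orbits are compact, so $c(\cdot,x)$ is weakly continuous on the unit ball. A minimising sequence thus has a subsequence converging weakly to some $v$ with $\int\arccos^pc(v,x)\,\ud\nu(x)=\inf F_\nu$.

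If $v_1\ne0$, enlarge it by a scalar factor until $|v|=1$. If $v_1=0$, replace it by any vector of the required length orthogonal to the fixed space, which is possible as the action is non-trivial. No $c(v,x)$ decreases, so the result is a centre.

Suppose that $G$ fixes no non-zero vector and that $|v|<1$. Then $c(v,x)=0$ almost everywhere, since otherwise the enlargement would go below the infimum. So $\inf F_\nu=(\pi/2)^p$. But the diameter is at most $\pi/2$, so any point of the support has a smaller value. Hence $|v|=1$, and the subsequence converges in norm. Consistency follows from \eqref{eq:wasserstein} as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Afsari(2011)]{Afsari2011}
B.~Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.}, 139:655--673, 2011.

\bibitem[Andruchow and Larotonda(2008)]{AL2008}
E.~Andruchow and G.~Larotonda. Hopf--Rinow theorem in the Sato Grassmannian. \emph{J. Funct. Anal.}, 255:1692--1712, 2008.

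\bibitem[Atkin(1989)]{Atkin1989}
C.~J. Atkin. The Finsler geometry of certain covering groups of operator groups. \emph{Hokkaido Math. J.}, 18:45--77, 1989.

\bibitem[Bhattacharya and Patrangenaru(2003)]{BP2003}
R.~Bhattacharya and V.~Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds. I. \emph{Ann. Statist.}, 31:1--29, 2003.

\bibitem[Bott(1959)]{Bott1959}
R.~Bott. The stable homotopy of the classical groups. \emph{Ann. of Math.}, 70:313--337, 1959.

\bibitem[Boukhateb et~al.(2026)]{BBS2026}
Y.~Boukhateb, V.-E. Brunel, and A.~J. Stromme. Geometry and barycenters in large CAT$(\kappa)$ spaces. arXiv:2610.17909, 2026.

\bibitem[Dai(2022)]{Dai2022}
X.~Dai. Statistical inference on the Hilbert sphere with application to random densities. \emph{Electron. J. Stat.}, 16:700--736, 2022.

\bibitem[de~la Harpe(1972)]{Harpe1972}
P.~de~la Harpe. \emph{Classical Banach--Lie Algebras and Banach--Lie Groups of Operators in Hilbert Space}. Lecture Notes in Mathematics 285. Springer, 1972.

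\bibitem[Duchesne(2015)]{Duchesne2015}
B.~Duchesne. Infinite dimensional Riemannian symmetric spaces with fixed-sign curvature operator. \emph{Ann. Inst. Fourier}, 65:211--244, 2015.

\bibitem[Edelman et~al.(1998)]{EAS1998}
A.~Edelman, T.~A. Arias, and S.~T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 20:303--353, 1998.

\bibitem[Ekeland(1978)]{Ekeland1978}
I.~Ekeland. The Hopf--Rinow theorem in infinite dimension. \emph{J. Differential Geom.}, 13:287--301, 1978.

\bibitem[Fr\'echet(1948)]{Frechet1948}
M.~Fr\'echet. Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \emph{Ann. Inst. H. Poincar\'e}, 10:215--310, 1948.

\bibitem[Grossman(1965)]{Grossman1965}
N.~Grossman. Hilbert manifolds without epiconjugate points. \emph{Proc. Amer. Math. Soc.}, 16:1365--1371, 1965.

\bibitem[Harms and Mennucci(2012)]{HM2012}
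P.~Harms and A.~C.~G. Mennucci. Geodesics in infinite dimensional Stiefel and Grassmann manifolds. \emph{C. R. Math. Acad. Sci. Paris}, 350:773--776, 2012.

\bibitem[Jaffe(2026)]{Jaffe2026}
A.~Q. Jaffe. Fr\'echet means in infinite dimensions. arXiv:2410.17214, version of 2026.

\bibitem[Kendall(1984)]{Kendall1984}
D.~G. Kendall. Shape manifolds, Procrustean metrics, and complex projective spaces. \emph{Bull. London Math. Soc.}, 16:81--121, 1984.

\bibitem[Le and Barden(2014)]{LB2014}
H.~Le and D.~Barden. On the measure of the cut locus of a Fr\'echet mean. \emph{Bull. London Math. Soc.}, 46:698--708, 2014.

\bibitem[Neretin(2002)]{Neretin2002}
Yu.~A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. \emph{Duke Math. J.}, 114:239--266, 2002.

\bibitem[Palais(1965)]{Palais1965}
R.~S. Palais. On the homotopy type of certain groups of operators. \emph{Topology}, 3:271--279, 1965.

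\bibitem[Sch\"otz(2026)]{Schotz2026}
C.~Sch\"otz. Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.

\bibitem[Sturm(2003)]{Sturm2003}
K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338:357--390, 2003.

\bibitem[Tavakoli(2026)]{Tavakoli2026}
S.~Tavakoli. On the existence and non-existence of centres of mass on Hilbert spheres. arXiv:2607.13667, 2026.

\bibitem[Villani(2009)]{Villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Yokota(2017)]{Yokota2017}
T.~Yokota. Convex functions and $p$-barycenter on CAT(1)-spaces of small radii. \emph{Tsukuba J. Math.}, 41:43--80, 2017.

\bibitem[Younes et~al.(2008)]{YMSM2008}
L.~Younes, P.~W. Michor, J.~Shah, and D.~Mumford. A metric on shape space with explicit geodesics. \emph{Rend. Lincei Mat. Appl.}, 19:25--57, 2008.

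\bibitem[Ziezold(1977)]{Ziezold1977}
H.~Ziezold. On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In \emph{Transactions of the Seventh Prague Conference}, volume~A, pages 591--602. Reidel, 1977.

\end{thebibliography}

\end{document}
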